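# Who inherits a failed sanctioning institution? Fixation near the separatrix of the N-person prisoner's dilemma

Claude

*Autonomous unpublished manuscript*

## Abstract

A sanctioning institution can make the $N$-person prisoner's dilemma bistable, so that the replicator equation predicts the victory of either punishers or defectors. In a population of finite size $M$ this prediction occasionally fails, and we ask who wins when it does. We treat the bistable regime in which the no-defectors equilibrium is a saddle, for initial conditions in a fixed strip around a compact interior arc of the separatrix. The answer depends on the ratio $\kappa$ of the contraction and expansion rates at the saddle. Given that the prediction fails from a fixed point off the separatrix, the winner as $M\to\infty$ is the rival stable strategy if $\kappa<1$, but the unstable pure cooperators if $\kappa>1$. On the separatrix the threshold is $\kappa=2$. Above it, punishers and cooperators each win with limiting probability $1/2$, and the evolutionarily stable defectors with limiting probability zero. When punishers resist defectors but not cooperators, we also obtain the exact finite-size exponent for the fixation of initially rare cooperators.

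## 1. Introduction

A community that pays for a sanctioning institution faces two kinds of free riders [1]. Defectors contribute nothing, while pure cooperators contribute to the public good but not to the institution. If the institution disappears, it matters which kind is left. A population of defectors produces nothing, whereas a population of cooperators has the public good without the cost of policing it.

Ishikawa and Fontanari [2] studied this game with fixed fines, a quorum of punishers and shared maintenance costs. In their bistable regime, punishers and defectors are stable and cooperators are not. Yet one of their four simulations started next to the separatrix ended with cooperators alone, and they remarked that noise should favor this outcome when orbits pass close to the no-defectors edge. This suggests a question that we have not seen asked: *when the replicator equation predicts the wrong winner, who wins instead?*

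With two strategies the question is empty, and the fixation probabilities are well understood [3,4]. For three strategies, Ferreira and Neves [5] bound these probabilities by coupling, and WKB methods compare competing extinction routes with exponential accuracy [6]. That accuracy is not enough here. Two of the probabilities we compare have the same exponential rate and differ by a power of $M$.

The closest results concern the time spent near a saddle with eigenvalues $\lambda_u>0>-\lambda_s$, under noise of size $M^{-1/2}$. A process started on the stable manifold leaves after a time of about $(\ln M)/(2\lambda_u)$ [7,8]. A one-dimensional diffusion conditioned to cross an unstable point takes twice as long [9]. Bakhtin [10] deduced the conditioned exit law for a linear planar saddle with additive noise, and conjectured similar behavior for nonlinear saddles. The value $\lambda_s/\lambda_u=1$ also separates two exit laws in the formal analysis of Maier and Stein [11].

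Heuristically, these times leave $M^{1-\kappa/2}$ or $M^{1-\kappa}$ defectors alive, where $\kappa=\lambda_s/\lambda_u$. The cited theorems do not establish this. Our chain is nonlinear, its noise degenerates on the edge that contains the saddle, and we must follow the last defector while conditioning on an exponentially rare event.

Here we answer the question near the separatrix, on both of its sides (Theorem 1), and give estimates that hold uniformly across it (Theorem 2). We also determine exactly the finite-size exponent fitted in [2] (Theorem 3). The proofs use explicit supermartingales and submartingales. Their starting point is the error-function approximation of Mangel and Ludwig [12], which we turn into rigorous bounds and extend so that it counts defectors.

Section 2 describes the model and Section 3 its deterministic limit. Section 4 contains the results for finite populations, and Section 5 discusses their scope. Two calculations are left to the appendices.

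## 2. The model

We use the model of [2]. There are $X$ cooperators, $Y$ defectors and $Z$ punishers, with $X+Y+Z=M$ and frequencies $x,y,z$. A player meets $N-1\ge1$ partners drawn without replacement. If $I$ of them are cooperators and $K$ are punishers, she receives $f_0=rc(I+K)/(N-1)$ from the public good. Her payoff, according to her strategy, is

$$
\begin{aligned}
f_C&=f_0-c-\alpha\beta\,\mathbf 1_{K\ge K_m},\\
f_D&=f_0-\beta\,\mathbf 1_{K\ge K_m},\\
f_P&=f_0-c-\gamma\min\{1,K_m/(K+1)\}.
\end{aligned}
$$

Here $c,\beta,\gamma>0$, $r>1$, $\alpha\in[0,1]$, and the quorum $K_m=\zeta N$ satisfies $1\le K_m<N$. These parameters stay fixed as $M\to\infty$. We always assume $\gamma\zeta<\beta-c$ and $\gamma\zeta\ne\alpha\beta$.

At each step, a random focal player and a random model player earn payoffs in independently drawn groups. The focal player copies the model with probability $(f_{\rm model}-f_{\rm focal})^+/\Delta$, where $\Delta$ is a normalizing constant. Fixation probabilities do not depend on the clock, so we let each player become focal at rate $\Delta$. Switches from strategy $i$ to strategy $j$ then occur at rate

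$$
Mx_ix_j\,[w_{ij}(\xi)+O(1/M)],\qquad w_{ij}=\mathbb E(f_j-f_i)^+, \tag{1}
$$

where $\xi=(y,z)$ and $x_i$ is the frequency of $i$. The expectation is over multinomial groups, so $w_{ij}$ is a polynomial, and $w_{ij}-w_{ji}=\pi^j-\pi^i$ is a difference of mean payoffs. We index the six jumps of $(Y,Z)$ by vectors $e$, write $a_e=x_ix_jw_{ij}$, and denote the generator by $L$.

If all partners are offenders of one type, a punisher earns less than an offender of that type. Hence $w_{PC}>0$ when $x>0$, and $w_{PD}>0$ when $y>0$.

It also follows that fixation is certain for large $M$. If an offender type has at least $N$ members, it can convert all punishers, after which any defectors can convert all cooperators. Otherwise $z$ is close to $1$, so the defectors can be converted, and then $X$ can be driven to $0$ or to $N$. We write $\Pi_C,\Pi_D,\Pi_P$ for the three fixation probabilities.

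The symbols $\lesssim$ and $\asymp$ denote one- and two-sided bounds up to constant factors, valid for large $M$ and uniform in the states considered. The letter $\nu$ denotes a positive constant that may change from line to line.

## 3. The replicator equation formulation

Let $K$ be binomial with parameters $N-1$ and $z$. Put $S(z)=\mathbb P(K\ge K_m)$ and $Q(z)=\mathbb E\min\{1,K_m/(K+1)\}$. The differences

$$
p(z)=\pi^P-\pi^C=\alpha\beta S-\gamma Q,\qquad q(z)=\pi^P-\pi^D=\beta S-c-\gamma Q
$$

have positive derivatives on $(0,1)$. They increase from $-\gamma$ to $\alpha\beta-\gamma\zeta$ and from $-c-\gamma$ to $\beta-c-\gamma\zeta$, respectively. The replicator equation $\dot\xi=\sum_e a_ee$ reads

$$
\dot z=z(xp+yq),\qquad \dot y=-\lambda(\xi)y,\qquad \lambda=x(q-p)+zq, \tag{2}
$$

and it gives $\frac{d}{dt}\ln(x/y)=q-p$.

### 3.1. The separatrix

Let $z_{nc}$ be the zero of $q$, which gives the no-cooperators equilibrium. When $\alpha\beta>\gamma\zeta$, let $z_{nd}$ be the zero of $p$, which gives the no-defectors equilibrium. Our bistable regime is

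$$
\gamma\zeta<\min\{\alpha\beta,\beta-c\},\qquad z_{nc}<z_{nd}. \tag{H}
$$

It includes the right panel of Fig. 4 and all of Fig. 7 in [2]. Under (H), the no-defectors equilibrium is a saddle, with rates

$$
\lambda_u=z_{nd}(1-z_{nd})p'(z_{nd}),\qquad \lambda_s=q(z_{nd}),\qquad \kappa=\lambda_s/\lambda_u. \tag{3}
$$

By (2), an orbit that reaches $z>z_{nd}$ has $z\to1$, and one that reaches $z<z_{nc}$ has $z\to0$. In the latter case defectors win if they are present. Between these levels $q-p\ge\nu$, so an orbit with $x>0$ that stays there has $y\to0$ and converges to the saddle.

The separatrix $\Gamma$ is therefore the stable manifold of the saddle. It lies between the two levels, so $\lambda>0$ on it. Thus it is a smooth graph $z=\sigma(y)$ over $0\le y<1-z_{nc}$, and in backward time it approaches the no-cooperators equilibrium. The sets of states with $z\to1$ and with $z\to0$ are open. By connectedness, they occupy respectively the upper and lower sides of a thin strip around any compact arc of $\Gamma$.

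### 3.2. Large groups

For $z>\zeta$, the functions $S$ and $Q$ converge with their derivatives to $1$ and $\zeta/z$ as $N\to\infty$. The convergence is locally uniform, because the corrections are binomial tails. If $\gamma\zeta<\alpha\beta<\min\{\gamma,\beta-c\}$, then (H) holds for large $N$, $z_{nd}\to\gamma\zeta/(\alpha\beta)$, and

$$
\kappa\longrightarrow\frac{\beta-c-\alpha\beta}{\alpha\beta-\gamma\zeta}. \tag{4}
$$

This limit exceeds $1$ when the cooperators' fine $\alpha\beta$ lies in the lower half of the interval $(\gamma\zeta,\beta-c)$. It exceeds $2$ when the fine lies in the lower third. The parameters of Fig. 7 in [2] give $\kappa\approx14/3$.

## 4. Finite populations

### 4.1. The unexpected winner

We first need a measure of distance from $\Gamma$ that is adapted to the noise. Let

$$
H(\xi,\mathbf n)=\sum_e a_e(\xi)\,[\exp(\mathbf n\cdot e)-1].
$$

**Lemma 1.** *Assume (H) and let $0<y_1<1-z_{nc}$. Near the arc $\Gamma_1=\Gamma\cap\{y\le y_1\}$ there is a function $v$, equal to $z-\sigma(y)$ times a smooth positive function, such that $H(\xi,-v\nabla v)=0$.*

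The proof is in Appendix A. The replicator equation predicts punishers where $v>0$ and defectors where $v<0$. Fix $0<y_-<y_+<y_1<1-z_{nc}$. In the following statements, $y$ and $v$ refer to the initial state.

**Theorem 1.** *Assume (H). There is $\delta>0$ with the following property. For each $\delta_0\in(0,\delta)$ there is $\nu>0$ such that, uniformly for $y_-\le y\le y_+$ and $\delta_0\le|v|\le\delta$:*

| | *Punishers predicted* ($v>0$) | *Defectors predicted* ($v<0$) |
|---|---|---|
| $\kappa>1$ | $\Pi_C/\Pi_D\asymp M^{\kappa-1}$ | $\Pi_C/\Pi_P\ge e^{\nu M}$ |
| $\kappa<1$ | $\Pi_C/\Pi_D\lesssim M^{-(1-\kappa)/(2\kappa)}$ | $\Pi_C/\Pi_P\lesssim M^{-(1-\kappa)/(2\kappa)}$ |

*In particular, given that the prediction fails, the probability that cooperators fixate tends to $1$ if $\kappa>1$ and to $0$ if $\kappa<1$.*

To describe the crossover between the two sides, let $\bar\Phi$ be the standard Gaussian upper tail and set

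$$
s=\sqrt M\,v,\qquad
\Lambda=M^{1-\kappa/2}\times\begin{cases}(1+|s|)^{\kappa},&s\le0,\\ (1+s)^{-\kappa},&s\ge0.\end{cases}
$$

The proof will show that $\Lambda$ is the order of the mean number of defectors left when the institution starts to collapse.

**Theorem 2.** *Assume (H). There is $\delta>0$ such that, uniformly for $y_-\le y\le y_+$ and $|v|\le\delta$,*

$$
1-\Pi_P\asymp\bar\Phi(s),\qquad \Pi_P\asymp\bar\Phi(-s), \tag{5}
$$

$$
\frac{\Pi_D}{1-\Pi_P}\asymp\min\{1,\Lambda\},\qquad \frac{\Pi_C}{1-\Pi_P}\lesssim\Lambda^{-1/(2\kappa)}. \tag{6}
$$

*If $v\to0$ as $M\to\infty$, then $(1-\Pi_P)/\bar\Phi(s)\to1$.*

Since $\Lambda\asymp M^{1-\kappa/2}$ for $|s|\le1$ and $\Lambda\asymp M|v|^\kappa$ for $s\le-1$, the next statement is immediate.

**Corollary 1.** *In the setting of Theorem 2, if $\sqrt M\,v\to0$, then*

$$
(\Pi_P,\Pi_C,\Pi_D)\to\begin{cases}(\frac12,\frac12,0),&\kappa>2,\\ (\frac12,0,\frac12),&\kappa<2.\end{cases}
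$$

*For $\kappa>2$, we have $\Pi_C\to1$ if and only if $M^{-1/2}\ll-v\ll M^{-1/\kappa}$. For $\kappa\le2$, $\Pi_C$ stays bounded away from $1$.*

Thus for $\kappa>2$ a band belonging to the cooperators opens between the two deterministic basins. It is much wider than the noise scale $M^{-1/2}$.

### 4.2. Away from the separatrix

We use two standard facts. The first is the exponential law of large numbers [14]. For fixed $T,h>0$, the probability that the chain departs by more than $h$ from the replicator orbit before time $T$ is exponentially small in $M$, uniformly in the initial state.

The second is the gambler's ruin bound. Suppose a count moves by $\pm1$ and, in some region, its upward rate is at least $1+\nu$ times its downward rate. Then the probability that it falls by $n$ before leaving the region is at most $(1+\nu)^{-n}$. The same holds with the directions exchanged.

**Lemma 2.** *Let $\mathcal K$ be a compact set of initial states. In each case below there are $\eta>0$ and $\varrho_0,\varrho_1\in(0,1)$ such that the bounds hold for large $M$.*

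*(a) If $\alpha\beta>\gamma\zeta$ and all orbits from $\mathcal K$ have $z\to1$, then $1-\Pi_P\le e^{-\eta M}$.*

*(b) If all orbits from $\mathcal K$ have $z\to0$, then $\Pi_P\le e^{-\eta M}$ and $1-\Pi_D\le\varrho_1^Y+e^{-\eta M}$. If moreover $\lambda>0$ on $\mathcal K$, then $\Pi_C\ge\varrho_0^Y-e^{-\eta M}$.*

*Proof.* By (1), $Z$ has total jump rate $O(Mz(1-z))$ and drift $Mz(xp+yq)+O(z(1-z))$. It is therefore biased downward near $z=0$ and, in case (a), upward near $z=1$. By compactness, the orbits are well inside the relevant region at a common time $T$. The two standard facts give (a) and the bound on $\Pi_P$.

Near $z=0$ we have $p-q\ge\nu$ and $-q\ge\nu$, so $Y$ is biased upward in the same way. Thus $1-\Pi_D\le\mathbb E(1+\nu)^{-Y_T}+e^{-\eta M}$. Each initial defector independently avoids being focal up to time $T$ with probability $e^{-\Delta T}$. So $Y_T$ dominates a binomial variable, and the expectation is at most $\varrho_1^Y$.

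If $\lambda>0$ on $\mathcal K$, the per capita loss rate of defectors is bounded below near $\mathcal K$. Their per capita gain rate is always bounded above. The chain stays near $\mathcal K$ for a fixed short time, except with exponentially small probability. During that time $Y$ is dominated by a linear birth–death process, which dies out within that time with probability $\varrho_0^Y$. Subtracting $\Pi_P$ gives the last bound. ∎

### 4.3. Passage by the saddle

Assume (H). Let $\mathcal T=\{y<y_1,\ |v|<\delta_1\}$, with $\delta_1$ small enough that $\lambda\ge\nu$ on the strip of twice this width. For $\theta\ge-1/2$, define

$$
G_\theta=M^{-\theta/2}\int_0^\infty t^\theta\exp\left[-\tfrac12(t+s)^2-t\sqrt M\,\phi(y)\right]dt,\qquad \phi(y)=\frac{ky}{1+k_1y}. \tag{7}
$$

**We take $k=0$ unless stated otherwise.** Then $G_0=\sqrt{2\pi}\,\bar\Phi(s)$, and Laplace's method gives

$$
G_\theta\asymp(\Lambda/M)^{\theta/\kappa}\,\bar\Phi(s). \tag{8}
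$$

In particular, $G_\theta\asymp|v|^\theta$ for $s\le-1$, and $G_\theta\asymp(Mv)^{-\theta}\bar\Phi(s)$ for $s\ge1$.

Call $F$ superharmonic if $LF\le0$ in $\mathcal T$, and subharmonic if $LF\ge0$ there. The next lemma is proved in Appendix B.

**Lemma 3.** *There are positive constants $B,B',n,k_1$ such that the following hold for all small $\delta_1$ and large $M$, with $\chi=B(v+B'y)$.*

*(a) The functions $G_0e^{Bv}$ and $YG_\kappa e^{\chi}$ are superharmonic, and $G_0e^{-Bv}$ and $YG_\kappa e^{-\chi}$ are subharmonic. The same holds with $v$ replaced everywhere by $-v$.*

*(b) If $\kappa\ge1$, then $(Y^2G_{2\kappa}+YG_\kappa)e^\chi$ is superharmonic.*

*(c) The function $(Y+n)^{-1/(2\kappa)}G_{-1/2}\,e^\chi$ is superharmonic. If $\kappa<1$, this holds for every $k\in[0,1]$.*

*Proof of Theorem 2.* Let $\tau$ be the exit time from $\mathcal T$, and let $E$ be the event $\{v_\tau\le-\delta_1,\ y_\tau<y_1\}$. Since $Y$ is biased downward in $\mathcal T$, an exit through $y\ge y_1$ is exponentially unlikely. Apply Lemma 2 on the other two sides. For some $\eta>0$, up to errors $O(e^{-\eta M})$,

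$$
\begin{gathered}
1-\Pi_P=\mathbb P(E),\qquad \Pi_D\asymp\mathbb P(E,\ Y_\tau\ge1),\\
\mathbb E[\varrho_0^{Y_\tau};E]\le\Pi_C\le\mathbb E[\varrho_1^{Y_\tau};E].
\end{gathered} \tag{9}
$$

On $E$ we have $G_\theta\asymp1$ at time $\tau$. The other exits contribute $O(e^{-\eta M})$ to the expectations of the subharmonic functions, after decreasing $\eta$. Indeed, these functions are exponentially small for $v\ge\delta_1$ and are $O(M)$ everywhere.

Choose $\delta<\delta_1$ with $\delta^2<\eta$. All errors are then negligible compared with any fixed power of $M$ times $e^{-s^2/2}$. Optional stopping in Lemma 3, together with (8) and $Y\asymp M$, yields

$$
\mathbb P(E)\asymp\bar\Phi(s),\qquad \mathbb E[Y_\tau\mid E]\asymp\Lambda,\qquad \mathbb E[(Y_\tau+n)^{-1/(2\kappa)}\mid E]\lesssim\Lambda^{-1/(2\kappa)}. \tag{10}
$$

The first estimate and its counterpart for $-v$ give (5). The third gives the bound on $\Pi_C$ in (6), because $\varrho_1^Y\lesssim(Y+n)^{-1/(2\kappa)}$.

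If $\kappa<1$, then $\Lambda\gtrsim M^{1-\kappa}\to\infty$, so the estimate for $\Pi_D$ follows from the bound on $\Pi_C$. If $\kappa\ge1$, Lemma 3(b) gives $\mathbb E[Y_\tau^2\mid E]\lesssim\Lambda^2+\Lambda$. The Cauchy–Schwarz and Markov inequalities then give

$$
\frac{\Lambda^2}{\Lambda^2+\Lambda}\lesssim\mathbb P(Y_\tau\ge1\mid E)\lesssim\min\{1,\Lambda\},
$$

which completes (6).

Finally, suppose $v\to0$. On $E$, $G_0\to\sqrt{2\pi}$ at time $\tau$. Stopping $G_0e^{\pm Bv}$ shows that every limit point of $(1-\Pi_P)/\bar\Phi(s)$ lies in $[e^{-B\delta_1},e^{B\delta_1}]$. Since $B$ does not depend on $\delta_1$, we may let $\delta_1\to0$. ∎

*Proof of Theorem 1.* For $v\ge\delta_0$ we have $\Lambda\asymp M^{1-\kappa}$, so the first column follows from (6). Now let $v\le-\delta_0$. By (5),

$$
\Pi_P\asymp M^{-1/2}e^{-s^2/2}. \tag{11}
$$

*Case $\kappa<1$.* With $\delta_1$ and $\varrho_1$ fixed as above, choose $k\in(0,1]$ so that $e^{-2k\delta_1}>\varrho_1$. Then decrease $\delta$ so that $\delta<\phi(y_-)/2$.

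On $E$, restricting the integral (7) to $|t+s|\le1$ gives $G_{-1/2}\gtrsim e^{-2k\delta_1Y}$ at time $\tau$. The function in Lemma 3(c) is therefore $\gtrsim\varrho_1^{Y_\tau}$ there. At the initial state $s+\sqrt M\phi\asymp\sqrt M$, so $G_{-1/2}\asymp e^{-s^2/2}$. Optional stopping and (9) give

$$
\Pi_C\lesssim M^{-1/(2\kappa)}e^{-s^2/2}.
$$

Dividing by (11) proves the claim.

*Case $\kappa>1$.* We count paths that approach the separatrix and then turn back. Fix $0<\ell<\delta_0$. Let $\tau'$ be the first time that $v\ge-\ell$, and let $E'=\{\tau'<\tau\}$. The implied constants below do not depend on $\ell$.

Stop the functions of Lemma 3(a), with $-v$ in place of $v$, at time $\min\{\tau,\tau'\}$. This gives

$$
\mathbb P(E')\gtrsim\frac{\bar\Phi(|s|)}{\bar\Phi(\sqrt M\ell)},\qquad
\mathbb E[Y_{\tau'};E']\lesssim M\Big(\frac{\ell}{\delta_0}\Big)^{\kappa}\frac{\bar\Phi(|s|)}{\bar\Phi(\sqrt M\ell)}.
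$$

From $\tau'$ to $\tau$, use $G_0e^{-Bv}$ and $YG_\kappa e^\chi$ instead. At time $\tau'$ we have $G_0\asymp1$ and $G_\kappa\asymp\ell^\kappa$. Hence

$$
\mathbb P(E\cap E')\gtrsim\mathbb P(E')\gtrsim\Pi_P\,e^{M\ell^2/2},\qquad
\mathbb E[Y_\tau\mid E\cap E']\lesssim M\ell^{2\kappa}\delta_0^{-\kappa}.
$$

By (9) and Jensen's inequality,

$$
\Pi_C+O(e^{-\eta M})\gtrsim\Pi_P\exp\left\{M\left[\tfrac12\ell^2-O(\ell^{2\kappa}\delta_0^{-\kappa})\right]\right\}.
$$

Since $\kappa>1$, the bracket is positive for a small fixed $\ell$. ∎

### 4.4. Other initial conditions

For $\kappa>1$, the local result also restricts what can happen from anywhere in the two basins. Call the stable strategy that is not predicted to win the *rival*.

**Corollary 2.** *Assume (H) and $\kappa>1$, and let $\mathcal O$ be a neighborhood of the no-cooperators equilibrium. Uniformly on compact sets of interior initial states disjoint from $\Gamma$,*

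$$
\mathbb P(\text{the rival fixates and the chain never enters }\mathcal O)\lesssim M^{1-\kappa}\,\Pi_C.
$$

*Proof.* The upper bounds on the rival's fixation probability for $\kappa>1$ used only $Y\le M$, not $y\ge y_-$. They therefore hold for $0\le y\le y_+$.

Choose $y_+$ so that $\Gamma\cap\{y\ge y_+\}$ lies in the interior of $\mathcal O$. Take $\delta$ so small that the strip $\{y\le y_+,\ |v|\le\delta\}$ misses the initial states and has its end $y=y_+$ inside $\mathcal O$. A path that reaches the rival while avoiding $\mathcal O$ must first enter this strip on its own side of $\Gamma$, at $|v|=\delta+O(1/M)$. There the rival's fixation probability is $\lesssim M^{1-\kappa}\Pi_C$. The strong Markov property finishes the proof. ∎

### 4.5. Weakly fined cooperators

Now let $\alpha\beta<\gamma\zeta$, so that the saddle is the all-punishers vertex. The simulations of [2] suggested that cooperators fixate when their initial frequency is below a threshold of order $M^{-0.15}$. The exact exponent is the one that a branching approximation near the vertex, as in [15], would suggest.

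**Theorem 3.** *Suppose $\alpha\beta<\gamma\zeta<\beta-c$, and put $\kappa'=(\beta-c-\gamma\zeta)/(\gamma\zeta-\alpha\beta)$. Let $z(0)\to z_0\in(z_{nc},1)$, $x(0)\to0$ and $Mx(0)\to\infty$. Then $\Pi_C\to1$ if $x(0)\ll M^{-1/\kappa'}$, and $\Pi_D\to1$ if $x(0)\gg M^{-1/\kappa'}$.*

*Proof.* Take $1-z_0<y_1<1-z_{nc}$ and $\delta_1$ small. Let $\tau$ be the exit time from $\{x(0)/2<x<\delta_1,\ y<y_1\}$. In this region, both $\lambda$ and the cooperators' growth rate $\lambda_C=-zp+y(q-p)$ are at least $\nu$. Also $\lambda-\kappa'\lambda_C=O(x+y)$. By the gambler's ruin bound, $E=\{x_\tau\ge\delta_1\}$ has probability tending to one.

For large constants $n$ and $B$, the functions

$$
Y(X+n)^{\kappa'}e^{B(y-x)},\qquad (Y+n)^{-1/\kappa'}(X-n)^{-1}e^{B(y-x)}
$$

are superharmonic in this region. To see this, compute $Lg/g$ for each factor $g$. Up to $O(1/M)$, the four power factors give at most $-\lambda$, $\kappa'\lambda_C$, $\lambda/\kappa'$ and $-\lambda_C$, in order. The shifts by $n$ absorb the second differences, as in (B.6). The exponential gives at most $-\nu B(x+y)+O(1/M)$. Cross terms are $O(1/M)$, because jumps that change both $X$ and $Y$ have rate $O(XY/M)$. Since $1/M=o(x)$, the sum is negative.

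Optional stopping gives

$$
\mathbb E[Y_\tau;E]\lesssim Mx(0)^{\kappa'},\qquad
\mathbb E[(Y_\tau+n)^{-1/\kappa'};E]\lesssim[Mx(0)^{\kappa'}]^{-1/\kappa'}.
$$

So $Y_\tau$ tends in probability to $0$ in the first case and to $\infty$ in the second. As $p<0$ on $[0,1]$, every orbit with $x>0$ has $z\to0$. Lemma 2(b), applied to $\{x\ge\delta_1\}$, concludes the proof. ∎

For Fig. 8 of [2], $\kappa'=1.7/0.15$. The asymptotic exponent is therefore $3/34\approx0.088$ rather than $0.15$. The theorem confirms the prediction made there that cooperators fixate from $x(0)=0.2M^{-0.15}$, but it places the threshold on a larger scale.

## 5. Discussion

One usually pictures noise in a bistable system as carrying the population from one attractor to the other. Near the separatrix of this game, that picture is right for $\kappa<1$ and wrong for $\kappa>1$. A failing institution lingers near the saddle, where it continues to fine defectors. If it lasts long enough it removes all of them, and the cooperators inherit the population.

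In the large-group range of Section 3.2, the size of the cooperators' fine decides the heir. For $\beta=3$, $c=1$, $\gamma=1.5$ and $\zeta=0.2$, the limit (4) exceeds $1$ for $1/10<\alpha<23/60$ and is below $1$ for $23/60<\alpha<1/2$. Harsher treatment of those who do not fund the institution thus changes the result of its collapse from full cooperation to full defection. The cooperation left behind remains vulnerable to defectors introduced later, which the model excludes.

Our results have several limits. We have not proved Theorem 1 throughout the two basins, since Corollary 2 leaves open the route through the no-cooperators equilibrium. The powers in the second row of Theorem 1 are upper bounds, and we do not claim that they are sharp. At $\kappa=1$ and $\kappa=2$ we do not identify the limiting probabilities. Finally, we have not estimated $\delta$ or the implied constants. These can matter at simulated sizes: one of the four runs in [2], with $M=10^4$, still ended with defectors.

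## Appendix A

We prove Lemma 1. The method of solving a Hamilton–Jacobi equation through an invariant manifold is classical (see, e.g., [13]).

Let $\Sigma=\sum_ea_e\,ee^{\mathsf T}$. In the interior of the simplex, $\Sigma$ is positive definite because $w_{PC},w_{PD}>0$. At the saddle, the jump from P to C has positive rate and is transverse to $\Gamma$. Thus

$$
\mathbf n^{\mathsf T}\Sigma\mathbf n>0\quad\text{for every nonzero normal }\mathbf n\text{ to }\Gamma. \tag{A.1}
$$

The $a_e$ are polynomials, so $H$ extends across the edge $y=0$. At the saddle with zero momentum, Hamilton's equations have a hyperbolic equilibrium with eigenvalues $\pm\lambda_u,\pm\lambda_s$. Its stable manifold $\mathcal W$ is a smooth surface containing $\Gamma\times\{0\}$. The flow preserves $H$ and the symplectic form, and it sends tangent vectors of $\mathcal W$ to zero. Hence $\mathcal W$ is Lagrangian and lies in $\{H=0\}$.

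Along $\Gamma\times\{0\}$, a tangent vector $(\mathbf u,\mathbf n)$ of $\mathcal W$ evolves by

$$
\dot{\mathbf u}=\mathbf J\mathbf u+\Sigma\mathbf n,\qquad \dot{\mathbf n}=-\mathbf J^{\mathsf T}\mathbf n,
$$

where $\mathbf J$ is the Jacobian of (2). The Lagrangian property makes $\mathbf n$ normal to $\Gamma$. If $\mathbf n\neq0$, then (A.1) gives

$$
\mathbf n\cdot\mathbf u=-\int_0^\infty\mathbf n(t)^{\mathsf T}\Sigma\,\mathbf n(t)\,dt<0, \tag{A.2}
$$

so $\mathbf u\ne0$. If $\mathbf n=0$, then $\mathbf u$ decays under the linearized replicator flow and is therefore tangent to $\Gamma$.

It follows that a neighborhood of $\Gamma_1\times\{0\}$ in $\mathcal W$ projects diffeomorphically onto a neighborhood of $\Gamma_1$. Being Lagrangian, it is the graph of $-\nabla W$ for a smooth function $W$, with $W=0$ and $\nabla W=0$ on $\Gamma$. Taking $\mathbf u$ along the $z$ axis in (A.2) gives $W_{zz}>0$ on $\Gamma_1$. By Taylor's formula, $2W=(z-\sigma(y))^2g^2$ with $g$ smooth and positive. Set $v=(z-\sigma(y))g$. ∎

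## Appendix B

We prove Lemma 3. Write $\epsilon=|v|+M^{-1/2}$, $v_e=e\cdot\nabla v$ and $\phi_e=e\cdot\nabla\phi$, and let $e_y$ be the change in $Y$. Only $\theta\in\{-1/2,0,\kappa,2\kappa\}$ is needed. Once $k_1$ is fixed, all constants are uniform in $k\in[0,1]$ and remain valid when $\delta_1$ decreases. The argument does not use the orientation of $v$, so it also applies to $-v$.

**Step 1: factorization.** The function $m\mapsto H(\xi,m\nabla v)$ vanishes at $m=0$ and at $m=-v$. Two applications of Taylor's formula give

$$
H(\xi,m\nabla v)=m(m+v)A(\xi,m),\qquad A=A_0(\xi)+O(|m|+|v|), \tag{B.1}
$$

where $A$ is smooth and $A_0=\frac12\sum_ea_ev_e^2$. By (A.1), $A_0>0$ on $\Gamma_1$. Differentiating at $m=0$ shows that $\dot v=vA(\xi,0)$ under (2), so $A_0=\lambda_u$ at the saddle. Hence, in $\mathcal T$,

$$
A_0=\lambda_u+O(|v|+y),\qquad \lambda=\lambda_s+O(|v|+y).
$$

If $\kappa<1$, then $A_0>\lambda$ near the saddle. In that case fix $k_1$ so large that $A_0>\lambda/(1+k_1y)$ on all of $\Gamma_1$.

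**Step 2: the special function.** Let

$$
\psi(\omega)=\ln\int_0^\infty t^\theta e^{\omega t-t^2/2}\,dt,\qquad \omega=-\sqrt M(v+\phi),
$$

so that $G_\theta=M^{-\theta/2}\exp[-s^2/2+\psi(\omega)]$. Integration by parts gives

$$
\psi''+\psi'(\psi'-\omega)=\theta+1. \tag{B.2}
$$

The derivatives of $\psi$ are the cumulants of the law proportional to the integrand. As $\omega\to+\infty$, the variable $t-\omega$ tends to a standard Gaussian. As $\omega\to-\infty$, $|\omega|t$ tends to a Gamma variable. All moments converge in both cases. Therefore $\psi''$ and $\psi'''$ are bounded, and $0<\psi'\lesssim1+\omega^+$.

The function $U=2\psi'-\omega$ is positive for $\omega\le0$. By (B.2), it satisfies

$$
U'=2\theta+1+\tfrac12(\omega^2-U^2).
$$

Since $\theta\ge-1/2$, a first positive zero would have $U'>0$, which is impossible. Also $U\sim|\omega|$ at both ends. Thus $U\gtrsim1+|\omega|$.

**Step 3: the generator.** Put $\mu=\psi'(\omega)/\sqrt M>0$ and $m=-v-\mu$. Both are $O(\epsilon)$. Taylor expansion gives

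$$
\ln\frac{G_\theta(\xi+e/M)}{G_\theta(\xi)}=mv_e-\mu\phi_e+\frac{\psi''(v_e+\phi_e)^2-v_e^2}{2M}+O(\epsilon/M).
$$

Since $a_e=O(y)$ whenever $e_y\ne0$, it follows from (1) that

$$
\frac{LG_\theta}{G_\theta}=MH(\xi,m\nabla v-\mu\nabla\phi)+(\psi''-1)A_0+O(\epsilon+ky).
$$

Using $\sum_ea_ee_y=-\lambda y$ and $y\phi'=\phi/(1+k_1y)$, we have

$$
H(\xi,m\nabla v-\mu\nabla\phi)=H(\xi,m\nabla v)+\mu\phi\,\frac{\lambda+O(\epsilon)}{1+k_1y}.
$$

By (B.2), $Mm(m+v)=\theta+1-\psi''-M\mu\phi$. Combining these identities with (B.1) gives

$$
\frac{LG_\theta}{G_\theta}=\theta A_0-M\mu\phi\left[A_0-\frac{\lambda}{1+k_1y}+O(\epsilon)\right]+O(\epsilon+ky). \tag{B.3}
$$

For $k=0$ this equals $\theta\lambda_u+O(\epsilon+|\theta|y)$. For $k>0$ and $\kappa<1$, the bracket is positive when $\delta_1$ is small, so (B.3) is at most $\theta\lambda_u+O(\epsilon+y)$.

**Step 4: absorbing the error.** Let $\tilde a_e=a_e\exp(mv_e-\mu\phi_e)$. Then

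$$
\sum_e\tilde a_ee_y=-y[\lambda+O(\epsilon)]\le-\nu y.
$$

Next, differentiate (B.1) in $m$. We have $2m+v=\phi-U/\sqrt M$, and $U/\sqrt M\gtrsim\epsilon-ky$ by Step 2. Therefore

$$
\sum_e\tilde a_ev_e=(2m+v)A+O(ky+1/M)\le-\nu\epsilon+O(ky). \tag{B.4}
$$

Choose $B'$ so large that $\sum_e\tilde a_e(v_e+B'e_y)\le-\nu(\epsilon+y)$.

Multiplying $G_\theta$ by $e^{\pm\chi}$ adds $\pm B\sum_e\tilde a_e(v_e+B'e_y)+O_B(1/M)$ to $LG_\theta/G_\theta$. Take first $B$ and then $M$ large. Since $\epsilon\ge M^{-1/2}$, we obtain

$$
\pm\left[\frac{L(G_\theta e^{\pm\chi})}{G_\theta e^{\pm\chi}}-\theta\lambda_u\right]\le-\nu B(\epsilon+y), \tag{B.5}
$$

with $\nu$ independent of $B$. For $k>0$ only the upper sign is asserted.

When $\theta=k=0$, the error in (B.3) is $O(\epsilon)$, so (B.4) alone absorbs it. This proves the claims about $G_0e^{\pm Bv}$.

**Step 5: counting defectors.** For $\hat G=G_\theta e^{\pm\chi}$ and any function $g(Y)$, we have $L(g\hat G)=gL\hat G+\hat G\,\mathcal Bg$, where

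$$
\mathcal Bg=Yb\,[g(Y+1)-g(Y)]+Yd\,[g(Y-1)-g(Y)].
$$

Here $b$ and $d$ are the per capita gain and loss rates of defectors, with each jump weighted by $\hat G(\xi+e/M)/\hat G(\xi)=1+O(\epsilon)$. They are bounded. Their difference $\tilde\lambda=d-b$ satisfies $\tilde\lambda\ge\nu$ and $\tilde\lambda=\lambda_s+O(\epsilon+y)$. For large $M$, these constants do not depend on $B$.

For (a), $\mathcal BY=-\tilde\lambda Y$. Since $\kappa\lambda_u=\lambda_s$, the leading terms cancel, and (B.5) determines the sign when $B$ is large.

For (b), $\mathcal BY^2=-2\tilde\lambda Y^2+(b+d)Y$. The first term cancels in the same way. By (8) and $\kappa\ge1$, we have $G_{2\kappa}\lesssim\epsilon^\kappa G_\kappa\le\epsilon G_\kappa$. The second term is therefore absorbed by $L(YG_\kappa e^\chi)\le-\nu B\epsilon\,YG_\kappa e^\chi$.

For (c), let $g=(Y+n)^{-h}$ with $h=1/(2\kappa)$. For $n$ large,

$$
\frac{\mathcal Bg}{g}=h\tilde\lambda-\frac{h\tilde\lambda n}{Y+n}+O\Big(\frac1{Y+n}\Big)\le h\tilde\lambda. \tag{B.6}
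$$

Since $h\lambda_s=\lambda_u/2$, the claim follows from (B.5) with $\theta=-1/2$. ∎
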